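# The size of branch-and-cut proofs for the 0-1 SDP model of K-means clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Xia modelled minimum sum-of-squares clustering (MSSC) as a 0-1 semidefinite program (SDP), and proposed to solve it exactly by branching on pairs of points. We show that on unstructured data this approach is little better than enumeration. Take $n$ independent standard Gaussian points in $\mathbf R^d$, let the number of clusters $k$ exceed an absolute constant, and let $d$ and $n/k$ be at least $9(\ln n)^{12}$. With high probability, every tree obtained by pair branching has at least $(ck/\ln k)^n$ leaves, where $c>0$ is an absolute constant. This holds even if each node uses the SDP relaxation together with all triangle and clique inequalities. The bound applies to any covering of the partitions by subproblems of the same form, and for such coverings it is sharp up to the value of $c$. It follows that the worst-case size of the Peng–Xia scheme is $n^{n-o(n)}$, whereas dynamic programming solves MSSC in about $3^n$ steps.

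## 1 Introduction

Given points $s_1,\dots,s_n\in\mathbf R^d$, the MSSC problem asks for a partition into $k$ clusters that minimizes the total squared distance from the points to their cluster means. Peng and Xia [20] wrote this as a linear optimization problem over nonnegative projection matrices. From that model they derived an SDP relaxation (see also [19]) and a linear programming (LP) relaxation with triangle inequalities. To close the remaining gap, they suggested choosing two points and forcing them either into one cluster or into different clusters. They bounded the number of branches by $2^{n^2}$.

This scheme has been very successful. Aloise and Hansen [1] implemented it with the LP bound. Piccialli, Sudoso and Wiegele [21] combined the SDP bound with pair, triangle and clique inequalities, and solved instances with 4000 points. De Rosa, Khajavirad and Wang [8] found that a related LP rarely needs any branching. Theory has concentrated on well-separated data, where a relaxation is exact at the root [2, 8, 11]. We know of no published lower bound on the size of the tree for MSSC.

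For integer programming, exponential lower bounds go back to Jeroslow [14] and Chvátal [5], and have been extended to general disjunctions in [6, 9]. The closest precedent for our work is due to McDiarmid [18]. He proved that pair branching for graph colouring, with pruning by cliques, needs $\exp(\Omega(n\sqrt{\log n}))$ nodes on almost all graphs. None of these results concerns semidefinite bounds.

In the present paper we determine how much the 0-1 SDP relaxations save on Gaussian data. We allow the SDP, the clique inequalities, and *every* linear inequality that is valid for all $k$-partitions and involves at most $t$ points. Our standing assumption is

$$k\ge k_0,\qquad 3\le t\le \frac{k}{(\ln k)^5},\qquad \min\Big\{d,\frac nk\Big\}\ge t^2(\ln n)^{12},\tag{1}$$

where $k_0$ is a large absolute constant. Under (1), with high probability, the least number of subproblems of the pair-branching type that together prove optimality lies between

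$$\Big(\frac{ck}{\ln k}\Big)^n\qquad\text{and}\qquad\Big(\frac{Ck}{\ln k}\Big)^n$$

for absolute constants $c,C>0$. Enumeration gives $k^n$, so the relaxations save only a factor of order $\ln k$ per point. The lower bound holds for every rule for selecting pairs, even when an optimal clustering is known in advance and a relative gap of $1/d$ is tolerated. The upper bound uses the SDP alone, but its subproblems need not be the leaves of a tree.

The lower bound rests on a dichotomy. If a subproblem leaves many sets of points loosely constrained, we build on them a fractional solution that beats every clustering. If it does not, it contains few partitions. For the first case we perturb a constant matrix by the data matrix, an idea familiar from work on the theta function of random graphs [15]. For the second we use the container method of Kleitman and Winston [16], which has also been applied to colourings in [3].

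The paper is organized as follows. Section 2 describes the subproblems and their relaxations. Sections 3 and 4 prove the lower and the upper bound. Section 5 compares pair branching with other exact methods, and Section 6 lists some open questions.

## 2 Branch and Cut for the 0-1 SDP

Let $S$ be the $n\times d$ matrix with rows $s_i$, and let $G=SS^T$. We write $e$ for the all-one vector, $J=ee^T$, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The matrix $Z(P)$ of a partition $P$ has entry $1/|C|$ at $(i,i')$ if both points lie in the cluster $C$, and entry $0$ otherwise. The cost of $P$ is $f(Z(P))$, where $f(Z)=\mathrm{Tr}(G(I-Z))$. Let OPT be the least cost of a partition into $k$ clusters. The SDP relaxation of [20] is

$$\min f(Z)\quad\text{subject to}\quad Ze=e,\quad \mathrm{Tr}\,Z=k,\quad Z\ge0,\quad Z\succeq0.\tag{2}$$

We denote by $R_t$ the relaxation (2) with the following constraints added.

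* **Local constraints.** For each set $T$ of at most $t$ points, the principal submatrix $Z_{TT}$ lies in the convex hull of the matrices $Z(P)_{TT}$, where $P$ has $k$ clusters.
* **Clique inequalities** [21]. For each set $Q$ of $k+1$ points, $\sum_{i<i'\in Q}Z_{ii'}\ge1/(n-k+1)$.

Already $R_3$ implies $Z_{ij}\le Z_{ii}$ and $Z_{ij}+Z_{ih}\le Z_{ii}+Z_{jh}$. It is therefore at least as strong as the relaxations of [1, 20, 21].

A *node* consists of a set of must-link pairs and a set of cannot-link pairs. Its relaxation requires rows $i$ and $i'$ of $Z$ to be equal for a must-link pair, and $Z_{ii'}=0$ for a cannot-link pair. The connected components of the must-link pairs are called *groups*. The *conflict graph* $H$ has the groups as vertices, and joins two groups if a cannot-link pair connects them. A partition, or a labelling of the points, is *consistent* with the node if it respects all these pairs.

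Fix a relaxation and a tolerance $\eta\ge0$. A node is *closed* if its relaxation is infeasible or has value at least $(1-\eta)\mathrm{OPT}$. A *certificate* is a family of closed nodes such that every partition into at most $k$ clusters is consistent with one of them.

The leaves of a completed branch-and-cut tree form a certificate. Indeed, every partition determines a path from the root to a leaf. A leaf is discarded only because it is infeasible, has an integral optimum, or has a bound within the tolerance of an incumbent. In each case it is closed.

From now on the entries of $S$ are independent standard Gaussians, and (1) holds. Put $W=G-dI$. If $\mathrm{Tr}\,Z=k$, then

$$f(Z)=\mathrm{Tr}\,G-kd-\langle W,Z\rangle,$$

and we call $\langle W,Z\rangle$ the *gain* of $Z$. We also put

$$\ell=\lceil\ln k\rceil,\qquad r=n/k,\qquad \Gamma=n\ell+\sqrt{nkd\ell}.$$

We use four standard facts, in which all Gaussian vectors and matrices are standard.

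**(G1)** [17] Let $V=\sum a_i(\xi_i^2-1)$ with $a_i\ge0$ and $\xi$ Gaussian. Each of the events $V\le-2\|a\|_2\sqrt x$ and $V\ge2\|a\|_2\sqrt x+2\|a\|_\infty x$ has probability at most $e^{-x}$.

**(G2)** [4] A Gaussian vector is farther than $\sqrt{2x}$ from a closed set of measure at least $1/2$ with probability at most $e^{-x}$. A 1-Lipschitz function exceeds its mean by $\sqrt{2x}$ with probability at most $e^{-x}$. The mean of the maximum of $k$ such functions exceeds their largest mean by at most $\sqrt{2\ln k}$.

**(G3)** [7] An $m\times d$ Gaussian matrix satisfies $\mathbb E\,\sigma_{\max}\le\sqrt d+\sqrt m$. If $m\le d$, then $\Pr(\sigma_{\min}\le\sqrt d-\sqrt m-s)\le e^{-s^2/2}$.

**(G4)** (Sudakov; see [4].) If $N$ centred jointly Gaussian variables have pairwise $L^2$ distances at least $a$, their maximum has mean at least an absolute positive constant times $a\sqrt{\ln N}$.

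## 3 A Lower Bound on the Number of Nodes

In this section the relaxation is $R_t$ and the tolerance is $\eta=1/d$. Set $A=10^{11}$ and

$$b=\lceil Ar\ell\rceil,\qquad\Delta=\ell^4,\qquad\kappa=2t\Delta,\qquad q=\Big\lfloor\frac k{2\kappa}\Big\rfloor,$$

$$\mu=6\ell\sqrt{d\ln n},\qquad\lambda=\min\{d,8\sqrt{bd}\},\qquad\Lambda=\max\{b,\sqrt{bd}\}.$$

For large $k_0$, assumption (1) gives $\ell\le\ln n$ and $\min\{b,d\}\ge t^2(\ln n)^{12}$. Hence

$$\frac k4\le q\kappa\le\frac k2,\qquad b\ge8\kappa,\qquad qb\ge2k,\qquad 8\kappa\mu\le\lambda,\qquad bk\le2An\ell.\tag{3}$$

Other comparisons of $b$ and $d$ with powers of $\ln n$ follow in the same way and are used without comment.

### 3.1 Estimates for Gaussian Data

The branching may depend on the data, so our estimates must hold for all choices of groups at once. We first give two lemmas whose failure probabilities are small enough for this.

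**Lemma 3.1** *Let $U$ be an $m\times d$ Gaussian matrix with $m\ge2$. With probability at least $1-e^{-x}$, there is $N\succeq0$ such that*

$$\mathrm{Tr}\,N\le2x\sqrt{d/m},\qquad UU^T-dI+N\succeq-\min\{d,5\sqrt{md}\}\,I.$$

**Proof:** If $d\le25m$, take $N=0$. Otherwise, by (G3), the matrices with $\sigma_{\min}\ge\sqrt d-2\sqrt m$ have measure at least $1/2$. By (G2), with the stated probability $U=U_0+E$, where $U_0$ is such a matrix and $\|E\|_F^2\le2x$. Let $\gamma=\sqrt{m/d}$ and $N=\gamma^{-1}EE^T$. Then

$$UU^T+N-(1-\gamma)U_0U_0^T=(\gamma^{1/2}U_0+\gamma^{-1/2}E)(\gamma^{1/2}U_0+\gamma^{-1/2}E)^T+EE^T\succeq0.$$

Finally, $(1-\gamma)U_0U_0^T\succeq(1-\gamma)(d-4\sqrt{md})I\succeq(d-5\sqrt{md})I$. ∎

**Lemma 3.2** *If $X$ is a Gaussian matrix with $d$ columns and at least $2h$ rows, then*

$$\Pr\big(\|XX^T-dI\|_F^2\le h^2d/4\big)\le2\exp\big(-h\min\{h,d\}/160\big).$$

**Proof:** Let $X_1,X_2$ be two disjoint sets of $h$ rows, and put $K=X_1X_1^T$. Then

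$$\|XX^T-dI\|_F^2\ge\|K-dI\|_F^2+2\|X_1X_2^T\|_F^2.$$

By (G1), $\mathrm{Tr}\,K\ge hd/2$ except with probability $e^{-hd/16}$. Condition on such an $X_1$. We may assume $\|K-dI\|_F^2\le h^2d/4$, so that $\mathrm{Tr}\,K^2\le2hd^2+h^2d/2$.

Now $\|X_1X_2^T\|_F^2$ is distributed as $\sum a_i\xi_i^2$, where the $a_i$ are the eigenvalues of $K$, each repeated $h$ times. Thus $\sum a_i\ge h^2d/2$ and $\sum a_i^2\le h^2d(2d+h/2)$. By (G1), the sum is at least $h^2d/4$ except with probability

$$\exp\Big(-\frac{(\sum a_i)^2}{16\sum a_i^2}\Big)\le\exp\Big(-\frac{h^2d}{128d+32h}\Big).$$

The lemma follows. ∎

Let $\mathcal B$ be a list of disjoint sets of points, all of size $j$. Let $U_{\mathcal B}$ have the rows $j^{-1/2}\sum_{i\in B}s_i$ for $B\in\mathcal B$. For a fixed list this is a Gaussian matrix. Define $W_{\mathcal B}=U_{\mathcal B}U_{\mathcal B}^T-dI$, so that

$$(W_{\mathcal B})_{BB'}=\frac1j\sum_{i\in B,\ i'\in B'}W_{ii'}.\tag{4}$$

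Write $\Pi=I-J/b$ for the centring matrix of order $b$.

**Lemma 3.3** *With probability at least $1-1/n$, all of the following hold.*

*(a) $|\langle W,Z(P)\rangle|\le4\Gamma$ for every partition $P$ into at most $k$ clusters.*

*(b) Every entry of $W$ has absolute value at most $\mu/\ell$.*

*(c) For every list $\mathcal B$ of $2b$ disjoint sets of a common size $j\le\ell$, there is $N\succeq0$ with $\mathrm{Tr}\,N\le5\ell(\ln n)\sqrt{bd}$ and $W_{\mathcal B}+N\succeq-\lambda I$.*

*(d) For every such list of $b$ sets, $\|\Pi W_{\mathcal B}\Pi\|_F\ge b\sqrt d/6$.*

**Proof:** If $P$ has $\rho$ clusters, its gain is distributed as $\chi^2_{\rho d}-\rho d$. There are at most $e^{n\ell}$ partitions, so (G1) with $x=2n\ell$ gives (a).

A diagonal entry of $W$ is a centred $\chi^2_d$ variable, and an off-diagonal entry is half the difference of two such variables. Hence (G1) with $x=4\ln n$ gives (b), with failure probability at most $2n^{-2}$.

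There are at most $\ell n^{\ell m}$ lists of $m$ sets. Lemma 3.1 with $m=2b$ and $x=3\ell b\ln n$ therefore gives (c).

For (d), let the columns of $V$ be an orthonormal basis of $e^\perp$. Then $X=V^TU_{\mathcal B}$ is Gaussian and $\|\Pi W_{\mathcal B}\Pi\|_F=\|XX^T-dI\|_F$. Apply Lemma 3.2 with $h=\lfloor(b-1)/2\rfloor\ge b/3$. The union bound succeeds because $\min\{h,d\}\ge1000\,\ell\ln n$. The four failure probabilities sum to less than $1/n$. ∎

For the rest of the section we fix data satisfying (a)–(d).

### 3.2 Fractional Solutions at a Node

Consider a node with at least one consistent partition. A *sparse set* is a set of $2b$ groups, of a common size $j\le\ell$, that induces a subgraph of $H$ of maximum degree at most $\Delta$.

**Lemma 3.4** *Every sparse set contains a set $\mathcal B$ of $b$ groups that carries a symmetric $b\times b$ matrix $Y$ with the following properties.*

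*(i) $Y\succeq0$, $Ye=e$ and $\mathrm{Tr}\,Y=\kappa$.*

*(ii) The diagonal entries are at least $\kappa/(2b)$. An off-diagonal entry is zero on an edge of $H$, and lies in $[1/(4b),3/(2b)]$ otherwise.*

*(iii) $\langle W_{\mathcal B},Y\rangle\ge\langle W_{\mathcal B},J/b\rangle+\kappa\Lambda/3000$.*

**Proof:** Take $N$ from (c). At most $\mathrm{Tr}\,N/\mu\le\sqrt{b\ln n}\le b$ of its diagonal entries exceed $\mu$. Let $\mathcal B$ consist of $b$ groups whose diagonal entries do not, and restrict $N$ to $\mathcal B$. As $N\succeq0$, all its entries are now at most $\mu$ in absolute value. The same holds for $W_{\mathcal B}$, by (b) and (4).

Put $M=\Pi(W_{\mathcal B}+N)\Pi$. Then $Me=0$, $M\succeq-\lambda I$, and the entries of $M$ are at most $8\mu$ in absolute value. Since $\|N\|_F\le\mathrm{Tr}\,N\le b\sqrt d/12$, property (d) gives

$$\langle W_{\mathcal B},M\rangle\ge\|\Pi W_{\mathcal B}\Pi\|_F\big(\|\Pi W_{\mathcal B}\Pi\|_F-\|N\|_F\big)\ge\frac{b^2d}{72}.\tag{5}$$

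We construct $Y$ in three steps.

**Step 1:** Let $\alpha=\kappa/(2\lambda)$ and $Y^0=(J+\alpha M)/b$. Its row sums are $1$. By (3), its entries lie in $[1/(2b),3/(2b)]$.

**Step 2:** With $e_B$ denoting a unit vector, let

$$L=\sum Y^0_{BB'}(e_B-e_{B'})(e_B-e_{B'})^T,$$

where the sum is over the edges $BB'$ of $H$ inside $\mathcal B$. Then $L\succeq0$ and $Le=0$, and $Y^0+L$ vanishes on these edges. The trace $\tau$ of $Y^0+L$ is at most $\frac32(1+\Delta)\le\kappa/2$.

**Step 3:** Let $\theta=(\kappa-\tau)/(b-\tau)$ and $Y=(1-\theta)(Y^0+L)+\theta I$.

We have $\kappa/(2b)\le\theta\le\kappa/b\le1/2$, while $Y^0\succeq-\frac\kappa{2b}I$. This gives (i) and (ii). For (iii), write

$$\langle W_{\mathcal B},Y-J/b\rangle=\frac{(1-\theta)\alpha}b\langle W_{\mathcal B},M\rangle+(1-\theta)\langle W_{\mathcal B},L\rangle-\frac\theta b\langle W_{\mathcal B},J\rangle+\theta\,\mathrm{Tr}\,W_{\mathcal B}.$$

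By (5), the first term is at least $\kappa bd/(288\lambda)\ge\kappa\Lambda/2304$. Each of the other three is at most $\kappa\mu$ in absolute value; for the second term, use $|\langle W_{\mathcal B},L\rangle|\le2\mu\,\mathrm{Tr}\,L$. Since $3\mu\le10^{-4}\Lambda$, we obtain (iii). ∎

**Lemma 3.5** *A node is not closed if it has $q$ disjoint sparse sets and a consistent partition into at most $k/2$ clusters.*

**Proof:** Apply Lemma 3.4 to each sparse set, and call the resulting sets $\mathcal B$ *blocks*. At least $qb\ge2k$ groups lie outside the blocks. Restrict the consistent partition to these groups. Then split its clusters, keeping groups intact, until there are exactly $k-q\kappa\ge k/2$ of them. We call these the *ordinary clusters*.

Define a block diagonal matrix $Z$ as follows. On an ordinary cluster $C$, it equals $J/|C|$. On a block with groups of size $j$, put $Z_{ii'}=Y_{BB'}/j$ for $i\in B$ and $i'\in B'$. By (i) and (ii), $Z$ satisfies (2) and the constraints of the node. We now check the remaining constraints and the objective.

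*Local constraints.* Let $|T|\le t$. We construct a random partition $P$ into $k$ clusters with $\mathbb E\,Z(P)_{TT}=Z_{TT}$. Keep every ordinary cluster that meets $T$.

In a given block, let $B_1,\dots,B_p$ be the groups that meet $T$, and put $w=\lfloor b/(2t)\rfloor$. Reserve for each $B_a$ its own $w-1$ further groups of the block. At least half of the block remains unused.

For each $a<a'$, make $B_a\cup B_{a'}$ a cluster with probability $2Y_{B_aB_{a'}}$. These events can be taken mutually exclusive, because their probabilities sum to at most $3t^2/(2b)\le1/2$. This gives the correct expected entries between different groups.

If $B_a$ is not paired, let it form a cluster either alone or with its reserve. By randomizing this choice, we can give its entries the conditional mean $z_a/j$ for any $z_a\in[1/w,1]$. With $y_a=\sum_{a'\ne a}Y_{B_aB_{a'}}$, the value we need is

$$z_a=\frac{Y_{B_aB_a}-y_a}{1-2y_a}.$$

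This is at most $1$, since $Y_{B_aB_a}+y_a\le1$. It is at least $(\kappa-3t)/(2b)\ge4t/b\ge1/w$.

So far we have formed at most $t<k$ clusters, and they cover $T$. At least $qb/2\ge k$ points are unused. We split the unused points arbitrarily to reach exactly $k$ clusters.

*Clique inequalities.* Let $|Q|=k+1$. Then either an ordinary cluster contains two points of $Q$, or a block contains $\kappa+1$ of them. Each ordinary cluster and each block omits at least $k$ points, so the first case is immediate.

In the second case it suffices to find entries of total at least $1/(bj)$. Two points of $Q$ in the same group give at least $\kappa/(2bj)$. Otherwise the $\kappa+1$ points lie in distinct groups. One of these groups is then nonadjacent to at least $\kappa-\Delta\ge4$ of the others, and each such pair gives at least $1/(4bj)$.

*Objective.* Let $P'$ consist of the ordinary clusters and one cluster for each block. It has at most $k$ clusters. Note that $k\Lambda\ge\sqrt A\,\Gamma/2$. By (4), (iii), (a) and (3),

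$$\langle W,Z\rangle\ge\langle W,Z(P')\rangle+\frac{q\kappa\Lambda}{3000}\ge-4\Gamma+\frac{\sqrt A\,\Gamma}{24000}\ge9\Gamma.$$

An optimal partition has gain at most $4\Gamma$, so $f(Z)\le\mathrm{OPT}-5\Gamma$. By (b), $\mathrm{OPT}/d\le\mathrm{Tr}\,G/d\le2n<5\Gamma$. Hence the node is not closed. ∎

### 3.3 Counting the Partitions at a Closed Node

The next lemma is the Kleitman–Winston argument [16] in the form we need.

**Lemma 3.6** *Let $H'$ be a graph on at most $n$ vertices in which no $2b$ vertices induce a subgraph of maximum degree at most $\Delta$. Every independent set $I$ has a subset $F$ with $|F|\le9b/\ell^3$ such that $I\subseteq F\cup K(F)$. Here $K(F)$ depends only on $H'$ and $F$, and has fewer than $4b$ vertices.*

**Proof:** Put $\beta=\Delta/(8b)$. We claim that every vertex set $K$ with $|K|\ge4b$ induces maximum degree at least $\beta|K|$. If not, a random subset of $K$ of size $4b$ has expected degree sum less than $\beta(4b)^2=2b\Delta$. In some such subset, fewer than $2b$ vertices have degree at least $\Delta$. Any $2b$ of the other vertices contradict the hypothesis.

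Start with $F=\emptyset$ and with $K$ the whole vertex set. While $|K|\ge4b$, take a vertex $v$ of maximum degree in $H'[K]$, breaking ties by a fixed order. If $v\in I$, add $v$ to $F$ and delete $v$ and its neighbours from $K$. Otherwise delete only $v$.

The inclusion $I\subseteq F\cup K$ is preserved. Running the procedure with $F$ in place of $I$ gives the same final set $K$. Each addition to $F$ multiplies $|K|$ by at most $1-\beta$. As $n/(4b)\le k$, we get $|F|\le1+\ell/\beta\le9b/\ell^3$. ∎

We can now bound the size of a certificate.

**Theorem 3.7** *There are absolute constants $C_1,c>0$ such that, for Gaussian data satisfying (1), the following holds with probability at least $1-1/n$. For the relaxation $R_t$ and tolerance $1/d$, every closed node is consistent with at most $(C_1\ln k)^n$ labellings of the points by $\lfloor k/2\rfloor$ labels. Consequently every certificate has at least $(ck/\ln k)^n$ nodes, and every completed tree has at least that many leaves.*

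**Proof:** Assume (a)–(d), and take a closed node with at least one such labelling. Choose a maximal family of disjoint sparse sets. By Lemma 3.5, it has fewer than $q$ members.

For $j\le\ell$, let $H_j$ be the conflict graph on the groups of size $j$ outside this family. By maximality, Lemma 3.6 applies to $H_j$. Given a consistent labelling, the vertices of $H_j$ with label $a$ form an independent set. Let $F_{ja}$ and $K(F_{ja})$ be the sets that the lemma assigns to it.

Call a group *exceptional* if it has more than $\ell$ points, belongs to the maximal family, or belongs to some $F_{ja}$. By (3), the number of exceptional groups is at most

$$\frac n\ell+\frac{bk}\kappa+\ell k\cdot\frac{9b}{\ell^3}\le\frac{20An}\ell.$$

The exceptional groups and their labels can therefore be specified in at most $2^ne^{20An}$ ways. This information determines every $F_{ja}$, and hence every $K(F_{ja})$.

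Suppose that $m_j$ nonexceptional groups have size $j$. Such a group can receive label $a$ only if it lies in $K(F_{ja})$. The numbers of labels available to these $m_j$ groups thus sum to at most $4bk\le8An\ell$. By the inequality of arithmetic and geometric means, the labelling can be completed in at most

$$\prod_{j:\,m_j>0}\Big(\frac{8An\ell}{m_j}\Big)^{m_j}\le(8A\ell)^n\exp\Big(\sum_{j:\,m_j>0}m_j\ln\frac n{m_j}\Big)$$

ways. The inequality $\ln y\le y$ gives $m_j\ln(n/m_j)\le jm_j+ne^{-j}$. Since $\sum jm_j\le n$, the sum in the exponent is at most $2n$. This proves the first assertion.

Each of the $\lfloor k/2\rfloor^n\ge(k/3)^n$ labellings is consistent with some node of a certificate. The second assertion follows with $c=1/(3C_1)$. ∎

## 4 A Matching Upper Bound

In this section we show that the factor $\ln k$ in Theorem 3.7 is the correct one for certificates. We first need the converse of Lemma 3.3(a).

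**Lemma 4.1** *There is an absolute constant $c_3>0$ such that, with probability at least $1-1/(2n)$, some partition into $k$ clusters has gain at least $c_3\Gamma$.*

**Proof:** Let $\varepsilon_0>0$ be an absolute constant, chosen below. Put

$$k_1=k-1,\quad R=\lfloor r\rfloor,\quad p=\lfloor\varepsilon_0R\rfloor,\quad\varepsilon=p/R,\quad D=k_1d,\quad y=k_1p\ell,\quad x=2\ln n.$$

For large $k_0$ we have $\varepsilon\ge\varepsilon_0/2$ and $y\ge\varepsilon_0n\ell/8$.

Give each of the first $k_1$ clusters $R-p$ fixed points. Set aside $p$ batches of $k_1$ movable points, and put all remaining points in the last cluster. A tuple $\pi$ of $p$ permutations assigns one point of each batch to each of the first $k_1$ clusters.

Normalize a sum of points by dividing it by the square root of the number of terms. Let $X_0$ and $X(\pi)$ be the $k_1\times d$ matrices of normalized sums of the fixed and the movable points. Let $z$ be the normalized sum of the last cluster. The resulting partition satisfies

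$$\langle G,Z\rangle=\big\|\sqrt{1-\varepsilon}\,X_0+\sqrt\varepsilon\,X(\pi)\big\|_F^2+\|z\|^2.\tag{6}$$

There are at most $e^y$ tuples $\pi$. By (G1), except with probability $O(n^{-2})$, the rows of $X_0$ have pairwise squared distances at least $d$, and

$$D-2\sqrt{Dx}\le\|X_0\|_F^2\le2D,\qquad\|z\|^2\ge d-2\sqrt{dx},\qquad\min_\pi\|X(\pi)\|_F^2\ge D-3\sqrt{Dy}.$$

Condition on such an $X_0$. At most $2^{k_1}k_1^{k_1/2}$ permutations differ from a given one in fewer than $k_1/2$ places. A greedy choice therefore yields at least $k_1^{k_1/3}$ permutations that pairwise differ in at least $k_1/2$ places. For one batch, their contributions to $\sqrt p\,\langle X_0,X(\pi)\rangle$ are Gaussian, with pairwise $L^2$ distances at least $\sqrt{D/2}$. Applying (G4) to each batch gives

$$\mathbb E\max_\pi\langle X_0,X(\pi)\rangle\ge2c_1\sqrt{Dy}$$

for an absolute constant $c_1\in(0,1]$ that does not depend on $\varepsilon_0$. The maximum is a $\sqrt{2D}$-Lipschitz function of the movable points. By (G2), except with probability $n^{-2}$, some $\pi$ has $\langle X_0,X(\pi)\rangle\ge c_1\sqrt{Dy}$.

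Take $\varepsilon_0=c_1^2/100$. Expanding (6), the gain of this partition is at least

$$\big(2c_1\sqrt{\varepsilon(1-\varepsilon)}-3\varepsilon\big)\sqrt{Dy}-4\sqrt{Dx}\ \ge\ c_1\sqrt{\varepsilon Dy}.$$

By the Cauchy–Schwarz inequality, also $\langle G,Z\rangle\ge\varepsilon\|X(\pi)\|_F^2\ge\varepsilon c_1^2y/2$. So for an absolute constant $c_2>0$, the gain is at least

$$\max\{c_2\sqrt{nkd\ell},\ c_2n\ell-kd\}.$$

If $kd\le c_2n\ell/2$, the second term is at least $c_2n\ell/2$. Otherwise the first term is at least $c_2\sqrt{c_2/2}\,n\ell$. In both cases the gain is at least an absolute constant times $\Gamma$. ∎

**Theorem 4.2** *There is an absolute constant $C$ such that, for Gaussian data satisfying (1), the following holds with probability at least $1-1/n$. There is a certificate for the relaxation (2), with tolerance zero, that has at most $(Ck/\ln k)^n$ nodes.*

**Proof:** Let $\delta=\min\{1,c_3/2\}$. On the event of Lemma 4.1, a node is closed whenever all its feasible matrices satisfy

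$$\sqrt{\langle G,Z\rangle}\le\sqrt{kd}+\delta\sqrt{n\ell},\tag{7}$$

because the square of the right side is at most $kd+c_3\Gamma$.

Put $m=\delta^2r\ell/16$. To each partition $P$ into at most $k$ clusters we attach a node $\nu(P)$, without looking at the data. Each cluster with more than $m/2$ points becomes a *rigid cell*. The other clusters are packed greedily into *loose cells* of at most $m$ points, all but at most one of which have more than $m/2$ points. Pairs inside a rigid cell are must-link, and pairs in different cells are cannot-link.

Clearly $P$ is consistent with $\nu(P)$. There are at most $\min\{k,2n/m+1\}$ cells, so the number of distinct nodes $\nu(P)$ is at most $(4n/m+2)^n$.

Fix $P$ such that $\nu(P)$ is feasible, and let

$$\psi(S)=\max_Z\|Z^{1/2}S\|_F=\max_Z\sqrt{\langle G,Z\rangle},$$

where $Z$ ranges over the feasible matrices. These matrices are doubly stochastic, so $0\preceq Z\preceq I$ and $\psi$ is 1-Lipschitz.

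For a loose cell, let $\sigma$ be the largest singular value of its rows of $S$. For a rigid cell, let $\sigma$ be the norm of the normalized sum of its points. Each feasible $Z$ is block diagonal with trace $k$, and is constant on each rigid cell. Hence $\psi\le\sqrt k\max\sigma$, the maximum being over the cells. By (G2) and (G3),

$$\mathbb E\,\psi\le\sqrt k\big(\sqrt d+\sqrt m+\sqrt{2\ln k}\big)\le\sqrt{kd}+\frac\delta2\sqrt{n\ell}.$$

By (G2) again, (7) fails at $\nu(P)$ with probability at most $e^{-\delta^2n\ell/8}$. Call $P$ *bad* in that case. By Markov's inequality, there are at most $k^{(1-\delta^2/16)n}$ bad partitions, except with probability $k^{-\delta^2n/16}\le1/(2n)$.

Our certificate contains $\nu(P)$ for every $P$ that is not bad. For each bad $P$, it contains the node whose rigid cells are the clusters of $P$. That node is either infeasible or has $Z(P)$ as its only feasible matrix, so it is closed. The total number of nodes is at most

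$$\Big(\frac{64k}{\delta^2\ell}+2\Big)^n+k^{(1-\delta^2/16)n}\le\Big(\frac{Ck}{\ln k}\Big)^n.\qquad∎$$

## 5 Relations to Other Exact Methods

We return to the scheme of [20]. It solves the LP with triangle inequalities, selects a pair with $Z_{ij}(Z_{ii}-Z_{ij})\ne0$, and branches on $Z_{ij}=Z_{ii}$ or $Z_{ij}=0$.

**Corollary 5.1** *On any data, every run of this scheme has at most $n^n$ leaves. For Gaussian data with $k=\lfloor n/(\ln n)^{13}\rfloor$, $d=\lceil(\ln n)^{13}\rceil$ and $n$ large, with probability at least $1-1/n$ every completed run has at least $\exp(n\ln n-O(n\ln\ln n))$ leaves.*

**Proof:** If $Z_{ij}=Z_{ii}$, the pair and triangle inequalities give $Z_{ih}\le Z_{jh}$ for all $h$. Both rows sum to $1$, so they are equal. The two branches are therefore our must-link and cannot-link constraints.

The selected points must lie in distinct groups that are not adjacent in $H$. Hence every node is consistent with some partition, namely the partition into its groups. Different leaves are consistent with different partitions, and there are at most $n^n$ partitions. The lower bound is Theorem 3.7 with $t=3$. ∎

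Dynamic programming over subsets [13] solves every instance in $3^n\,\mathrm{poly}(n,d)$ arithmetic operations. On the data of Corollary 5.1, pair branching is slower than this by a factor $n^{n-o(n)}$.

There is also a separation for constant $k$. Enumerating Voronoi partitions [12] takes $n^{O(kd)}$ operations, which is quasipolynomial for $d=\lceil(\ln n)^{13}\rceil$. For a sufficiently large constant $k$, Theorem 3.7 gives an exponential lower bound in the same dimension.

The relaxation $R_t$ also implies the inequalities of [8] that involve at most $t$ points. Taking $k=d=\lfloor\sqrt n\rfloor$ and $t=\lfloor n^{1/5}\rfloor$ in Theorem 3.7 shows that $n^{n/2-o(n)}$ nodes are needed on Gaussian data, even with all valid inequalities on $n^{1/5}$ points.

## 6 Conclusions

For Gaussian data in the range (1), the smallest certificate built from must-link and cannot-link constraints has $(\Theta(k/\ln k))^n$ nodes with high probability. Adding clique inequalities and all valid inequalities on $t$ points to the SDP can change only the constant in the base. The results are asymptotic, and we have not optimized the constants or the exponent $12$.

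Several questions remain open. First, Theorem 4.2 produces a covering, and we do not know whether a tree can also save the factor $\ln k$ per point. Secondly, our proof does not apply in fixed dimension or for small $k$. Finally, it does not cover the set partitioning bound of [10], inequalities that are valid only at a particular node, or branching on general disjunctions. These are the natural places to look for a real improvement of the 0-1 SDP approach on unstructured data.
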